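\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\G}{\mathbf G}
\newcommand{\Q}{\mathbf Q}
\newcommand{\q}{\mathbf q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
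\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}

\begin{document}

\title{Sharp Conditions for Existence and Uniqueness of\\ Systemic Optimal Risk Transfer Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis proved that a Systemic Optimal Risk Transfer Equilibrium (SORTE) exists for smooth additive utilities under Inada and asymptotic elasticity conditions. They obtained uniqueness and Pareto optimality when the cone of admissible allocations is closed under truncation. We determine for which preferences these conclusions hold for \emph{all} cones.

Let the probability space be atomless, and let the utility, additive or not, be strictly increasing, strictly concave, differentiable and suitably coercive. A SORTE exists for all admissible data if and only if the Orlicz spaces of all agents equal their hearts, or all the conjugate spaces do. A SORTE maximizing systemic utility always exists if and only if the first alternative holds. The SORTE is always unique if and only if the first alternative holds and the agents have the same Orlicz space. With the stronger integrability required in the original theorem, existence is equivalent to the validity of either the second alternative or the condition for uniqueness. The conditions for existence remain sufficient on any probability space, without differentiability or strict concavity.
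\end{abstract}

\section{Introduction}

A Systemic Optimal Risk Transfer Equilibrium, introduced in \cite{SORTE}, describes how $N$ agents with risk vector $\X=(X^1,\dots,X^N)$ divide an amount $A$ and then trade risk. It consists of budgets $\ba$, pricing measures $\Q$ and a random allocation $\Y$. Agent $n$ spends $a^n$ optimally at the prices $Q^n$, and the budgets maximize the utility of the system. The chosen claims must add up to $A$ and lie in a given cone $\B$. The prices must also be fair: no sufficiently integrable zero-sum exchange in $\B$ has positive total price.

The cone encodes which contracts the agents may write. We ask which preferences guarantee a well behaved equilibrium whatever these contracts are.

\begin{enumerate}
\item \textbf{The known result.}
In \cite[Theorems 3.12 and 3.13]{SORTE} the utility of the system is $\sum_n u_n(x^n)$. The $u_n$ are differentiable and satisfy both Inada conditions and a condition of reasonable asymptotic elasticity type; strict concavity is used as well. For $\X$ in the Orlicz heart, a SORTE exists. It is unique and Pareto optimal if $\B$ is closed under truncation. The allocation found there is integrable under all fair pricing vectors of finite generalized entropy, and not only under $\Q$. We call such a SORTE \emph{regular}.

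\item \textbf{Three conditions on the preferences.}
The way in which large losses of agent $n$ reduce utility determines an Orlicz space $L^{\phi_n}$, with heart $M^{\phi_n}$ and conjugate space $L^{\phi_n^*}$. Consider:
\begin{itemize}
\item[(D)] $L^{\phi_n}=M^{\phi_n}$ for all $n$;
\item[(D$^*$)] $L^{\phi_n^*}=M^{\phi_n^*}$ for all $n$;
\item[(E)] $L^{\phi_m}\subseteq M^{\phi_n}$ for all $m,n$.
\end{itemize}
Thus (E) says that (D) holds and that all agents have the same Orlicz space. The hypotheses of \cite{SORTE} imply (D$^*$).

\item \textbf{The classification.}
Call a SORTE \emph{efficient} if it maximizes systemic utility among all feasible allocations. For additive differentiable utilities this is equivalent to Pareto optimality. Let the probability space be atomless. Let the utility $U:\R^N\to\R$ be strictly increasing, strictly concave, differentiable and coercive in the sense of \eqref{coercive}. Theorem \ref{TH3} gives the following equivalences.
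\begin{center}
\begin{tabular}{l|l}
For all admissible $(\B,\X,A)$ & if and only if\\ \hline
a regular SORTE exists & (D$^*$) or (E)\\
a SORTE exists & (D$^*$) or (D)\\
an efficient SORTE exists & (D)\\
there is exactly one SORTE & (E)
\end{tabular}
\end{center}
For additive $U$ coercivity is no restriction here, since without it there is never an equilibrium (Lemma \ref{additive}).
\end{enumerate}

The sufficiency parts, Theorems \ref{TH1} and \ref{TH2}, hold on every probability space and contain the two theorems of \cite{SORTE}. Existence needs no differentiability, strict concavity, additivity or Inada condition, and $\X$ may lie outside the Orlicz heart. Under (E) we obtain all the conclusions of \cite{SORTE} with neither its elasticity condition nor closedness under truncation.

The necessity parts show that neither of those two hypotheses can simply be deleted. Uniqueness and Pareto optimality can fail for exponential utilities. Also, two types of agents may always reach an equilibrium among themselves and fail to reach one with each other (Example \ref{mixed}).

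\medskip
\textbf{Review of literature:}
The SORTE builds on B\"uhlmann's risk exchange equilibrium \cite{Buhlmann} and on the systemic risk measures of \cite{BFFM}, from which closedness under truncation originates. The closest later work is by Doldi and Frittelli \cite{DF}. They extend the SORTE to multivariate utilities and dispense with differentiability by a Koml\'os argument, which we also use. Their approach uses closedness under truncation, as does the version presented in \cite{DFFF}. Our results under the approximation property (T) below are a modest extension of theirs. Our main contribution concerns cones with no such property.

The Orlicz space approach to utility maximization is due to S.~Biagini and Frittelli \cite{BF}. Deriving uniform integrability from a growth condition on the conjugate function is a familiar step; see \cite{S01,DO,Rasonyi}. The alternative ``$\phi$ or $\phi^*$ satisfies $\Delta_2$'' was found by Gao, Leung and Xanthos \cite{GLX} for a different question, namely when order closed convex subsets of $L^\phi$ are $\sigma(L^\phi,L^{\phi^*})$-closed. Their theorem suggested the second line of the table, although our proofs do not use it. Optima on the boundary of the domain of expected utility, which underlie the third line, are studied as corner solutions by S.~Biagini and \v{C}ern\'y \cite{BC}. A corner solution only excludes efficient equilibria. The main work in Section \ref{secsharp} is to exclude the inefficient ones too.

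\section{Notations}

Fix a probability space $(\Omega,\mathcal F,P)$ and $N\ge2$. Vectors are bold, $\x^\pm$ are taken componentwise, and $\e_1,\dots,\e_N$ is the canonical basis. Put $H:=\{\x\in\R^N\mid\sum_nx^n=0\}$. A vector is orthogonal to $H$ exactly when its components are equal. The set of random vectors whose components have an a.s.\ constant sum is $\mathcal C_\R$.

Throughout, $U:\R^N\to\R$ is concave and strictly increasing in each variable, with $U(\mathbf 0)=0$. It is \emph{additive} if $U(\x)=\sum_nu_n(x^n)$, where $u_n(0)=0$. The elements of the superdifferential $\partial U(\x)$ have strictly positive components. For $s,t\ge0$ and $\z\in\R^N_+$ set
\[
\phi_n(t):=-U(-t\e_n),\qquad \phi_n^*(s):=\sup_{t\ge0}\,(st-\phi_n(t)),\qquad V(\z):=\sup_{\x}\,(U(\x)-\z\cdot\x).
\]
Concavity and monotonicity give
\begin{equation}\label{basic}
\phi_n(t)\ge tU(\e_n),\qquad U(\x)\ge-\frac1N\sum_n\phi_n\big(N(x^n)^-\big),\qquad V(\z)\ge\phi_n^*(z^n)\ge0 .
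\end{equation}
For $\psi=\phi_n$ or $\phi_n^*$, the Orlicz space $L^\psi$ consists of the random variables $\xi$ with $\E[\psi(r|\xi|)]<\infty$ for some $r>0$. The heart $M^\psi$ consists of those for which this holds for all $r>0$. The products over $n$ are denoted by $L^\Phi,M^\Phi,L^{\Phi^*},M^{\Phi^*}$. By \eqref{basic}, $L^{\phi_n}\subseteq L^1$.

For a vector $\Q\ll P$ of probability measures, $\q$ is the vector of densities and $L^1(\Q):=\prod_nL^1(Q^n)$. By Young's inequality, $\q\in L^{\Phi^*}$ implies $L^\Phi\subseteq L^1(\Q)$. Given $\B\subseteq\mathcal C_\R$, define
\begin{align*}
\B_A&:=\{\Y\in\B\mid\textstyle\sum_nY^n\le A\},\qquad \K:=\{\Y\in\B\mid\textstyle\sum_nY^n=0\},\\
\mathcal Q&:=\{\Q\ll P\mid\q\in L^{\Phi^*},\ \E[\q\cdot\W]\le0\text{ for all }\W\in\K\cap M^\Phi\},\\
\mathcal Q_v&:=\{\Q\in\mathcal Q\mid\E[V(\lambda\q)]<\infty\text{ for some }\lambda>0\},\qquad
\mathcal L:=\bigcap_{\Q\in\mathcal Q_v}L^1(\Q).
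\end{align*}
Under the hypotheses of \cite{SORTE}, the sets $\mathcal Q,\mathcal Q_v,\mathcal L$ are the ones used there.

\section{Equilibria and main results}

\subsection{Efficient allocations and SORTE}

\begin{assumption}\label{A}\
\begin{enumerate}
\item[(a)] \textbf{Utility:} there are $b>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{coercive}
U(\x)\le b\Big(1+\Big|\sum_nx^n\Big|\Big)-\delta\sum_n\phi_n\big(\delta(x^n)^-\big),\qquad\x\in\R^N.
\end{equation}
\item[(b)] \textbf{Constraints:} $\B\subseteq\mathcal C_\R$ is a nonempty convex cone which is closed in probability and satisfies $\B+\R^N=\B$.
\item[(c)] \textbf{Risks:} $\X\in L^\Phi$, and $\E[U(\kappa\X)]>-\infty$ for some $\kappa>1$.
\end{enumerate}
\end{assumption}

We call $(\B,\X,A)$ \emph{admissible data} if (b) and (c) hold and $A\in\R$. Condition (a) is a variant of the ``well controlled'' condition of \cite{DF} which allows linear growth at $+\infty$. For additive $U$ it holds as soon as
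\begin{equation}\label{overlap}
\lim_{t\to+\infty}\frac{u_m(t)}t<\lim_{t\to-\infty}\frac{u_n(t)}t\qquad\text{for all }m\ne n;
\end{equation}
see Lemma \ref{additive}. Every $\X\in M^\Phi$ satisfies (c). For exponential utilities, (c) requires only some exponential moments, while $M^\Phi$ requires all of them.

The expectation $\E[U(\X+\W)]\in[-\infty,\infty)$ is well defined for $\W\in\B$, by (a). It is also well defined for $\W\in L^1(\Q)$ with $\Q\in\mathcal Q_v$, by Fenchel's inequality.

\begin{definition}
An allocation $\Y\in\B_A$ is \textbf{efficient} if it maximizes $\E[U(\X+\cdot)]$ over $\B_A$. For additive $U$, it is \textbf{Pareto optimal} if no element of $\B_A$ gives every agent at least the same expected utility and some agent more.
\end{definition}

No integrability is imposed on the competing allocations. An efficient allocation is clearly Pareto optimal.

\begin{definition}[\cite{SORTE,DF}]\label{defsorte}
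A triple $(\Y,\Q,\ba)$ with $\Q\in\mathcal Q_v$, $\Y\in L^1(\Q)$ and $\ba\in\R^N$ is a \textbf{SORTE} if:
\begin{enumerate}
\item[1)] $\Y$ is a maximizer in
\[
J^{\Q}(\ba):=\sup\{\E[U(\X+\W)]\mid\W\in L^1(\Q),\ E_{Q^n}[W^n]\le a^n\text{ for all }n\};
\]
\item[2)] $\ba$ maximizes $J^\Q$ subject to $\sum_na^n\le A$;
\item[3)] $\Y\in\B$ and $\sum_nY^n=A$.
\end{enumerate}
It is \textbf{regular} if $\Y\in\mathcal L$, and \textbf{efficient} if $\Y$ is efficient.
\end{definition}

For additive $U$, condition 1) splits into the $N$ individual problems. By Lemma \ref{foc}, a regular SORTE is the same as a SORTE in which all optimizations run over $\mathcal L$. This is the formulation of \cite[Theorem 4.12]{SORTE}.

\subsection{Existence, uniqueness and sharpness}

Besides (D), (D$^*$) and (E), we consider one condition on the cone.
\begin{itemize}
\item[(T)] For every $\W\in\K$ there are bounded $\W_k\in\K$ and $C>0$ such that $\W_k\to\W$ a.s.\ and $(W_k^n)^-\le C(1+(W^n)^-)$ for all $k,n$.
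\end{itemize}

\begin{theorem}\label{TH1}
Let Assumption \ref{A} hold and let $A\in\R$.
\begin{enumerate}
\item Under (D) or (T) there is an efficient SORTE.
\item Under (D$^*$), (E) or (T) there is a regular SORTE.
\end{enumerate}
In every SORTE the measures $Q^1,\dots,Q^N$ are equivalent to $P$.
\end{theorem}

\begin{theorem}\label{TH2}
Let Assumption \ref{A} hold and let $A\in\R$. Under (E) or (T) every SORTE is regular and efficient. If $U$ is strictly concave and differentiable, there is at most one efficient SORTE. For such $U$, each of (E) and (T) therefore implies that there is exactly one SORTE.
\end{theorem}

\begin{theorem}\label{TH3}
Let $P$ be atomless, and let $U$ be strictly concave, differentiable and satisfy \eqref{coercive}.
\begin{enumerate}
\item A regular SORTE exists for all admissible data if and only if (D$^*$) or (E) holds.
\item A SORTE exists for all admissible data if and only if (D$^*$) or (D) holds.
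\item An efficient SORTE exists for all admissible data if and only if (D) holds.
\item There is exactly one SORTE for all admissible data if and only if (E) holds. If (E) fails, some admissible data have two regular SORTEs with different systemic utilities.
\end{enumerate}
All the counterexamples have $A=0$, $\X\in M^\Phi$ and $\sum_nX^n=0$. In items 2--4, $\X$ takes at most three values. In items 1--3, $\B$ is a vector space.
\end{theorem}

Theorem \ref{TH2} and Lemma \ref{additive} also give an exact criterion under (T), on any probability space.

\begin{corollary}
Let $U$ be additive, strictly concave and differentiable, and let the data be admissible and satisfy (T). A SORTE exists if and only if the ranges of $u_1',\dots,u_N'$ have a common point. In that case it is unique, regular and Pareto optimal.
\end{corollary}

\begin{remark}
Let us check that the setting of \cite{SORTE} is covered. The Inada conditions give \eqref{overlap}. Let $v_n$ be the conjugate of $u_n$. The elasticity condition of \cite{SORTE} says that, for every density $q$, finiteness of $\E[v_n(\lambda q)]$ does not depend on $\lambda>0$. Now $v_n=\phi_n^*$ on $[u_n'(0),\infty)$, and $v_n$ is locally bounded on $(0,\infty)$. Taking $q$ proportional to $1+|\zeta|$, with $\zeta\in L^{\phi_n^*}$, yields (D$^*$).

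Closedness under truncation means that $\Y\in\B$ stays in $\B$ when, for large $k$, it is replaced on $\{\max_n|Y^n|\ge k\}$ by a suitable fixed constant vector with the same sum. This implies (T).
\end{remark}

\begin{remark}
On an atomless space the three conditions have classical descriptions \cite{KR}. Condition (D) means that $\limsup_{t\to\infty}t\phi_n'(t)/\phi_n(t)<\infty$ for all $n$. Condition (D$^*$) means that $\liminf_{t\to\infty}t\phi_n'(t)/\phi_n(t)>1$ for all $n$. Condition (E) adds to (D) that all ratios $\phi_m/\phi_n$ are bounded at infinity. We use these descriptions only in the next example.
\end{remark}

\begin{example}\label{mixed}
Let $P$ be atomless and let
\[
u(x)=1-e^{-x},\qquad \tilde u(x)=\int_0^x\log\big(1+\log(1+e^{-s})\big)\,ds .
\]
Both functions are smooth, strictly concave and satisfy the Inada conditions. Their loss functions grow like $e^t$ and $t\log t$.
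\begin{itemize}
\item If all agents have utility $u$, then (D$^*$) holds and (D) fails. A regular SORTE always exists. For some data it is not unique, and for some data no SORTE is Pareto optimal (see Lemma \ref{pareto}).
\item If all agents have utility $\tilde u$, then (D$^*$) fails, so \cite{SORTE} does not apply. But (E) holds, so there is always exactly one SORTE, and it is regular and Pareto optimal.
\item If both types are present, then (D) and (D$^*$) both fail. For some data there is no SORTE.
\end{itemize}
\end{example}

\section{Proof of Theorems \ref{TH1} and \ref{TH2}}

Assumption \ref{A} is in force in this section. Condition (c) persists, with a smaller $\kappa$, when a constant vector is added to $\X$. Replacing $\X$ by $\X+A\e_1$, we may assume that $A=0$. By monotonicity, efficiency then means optimality in $\K$. Define the random functions
\[
F(\y):=U(\X+\y),\qquad F^*(\z):=\sup_\y\,(F(\y)-\z\cdot\y)=V(\z)+\z\cdot\X .
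\]
With $p:=\kappa/(\kappa-1)$, there are $\Gamma\in L^1_+$ and $\varepsilon>0$ such that, for all $\y$,
\begin{equation}\label{bounds}
-\Gamma+\frac1pU(p\y)\le F(\y)\le\Gamma+b\Big|\sum_ny^n\Big|-\varepsilon\sum_n\phi_n\big(\varepsilon(y^n)^-\big).
\end{equation}
The lower bound follows from concavity and (c). For the upper bound, choose $\varepsilon\le\delta/2$ with $\E[\phi_n(2\varepsilon|X^n|)]<\infty$ for all $n$, and combine \eqref{coercive} with
\[
\phi_n(\varepsilon(y^n)^-)\le\phi_n(\delta(X^n+y^n)^-)+\phi_n(2\varepsilon|X^n|).
\]
By \eqref{basic} and \eqref{bounds}, $F(\W)$ is integrable for bounded $\W$. Moreover, for $\W\in\K$,
\begin{equation}\label{domain}
\W^-\in M^\Phi\ \Longrightarrow\ \E[F(\W)]>-\infty\ \Longrightarrow\ \W^-\in L^\Phi .
\end{equation}

\subsection{Scheme of the proof}

\begin{enumerate}
\item Lemma \ref{foc} reduces the definition to a first order condition and the budget identity $\E[\q\cdot\Y]=0$.
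\item Proposition \ref{key} constructs a candidate $(\Y,\Q)$ by optimizing over either $\K$ or $\K\cap M^\Phi$. The candidate is a SORTE as soon as $\Y$ is affordable at the prices $\Q$.
\item Under (D) or (T), the candidate obtained from $\K$ is affordable. Under (D$^*$), the one obtained from $\K\cap M^\Phi$ is.
\end{enumerate}

\subsection{First order conditions and duality}

\begin{lemma}\label{foc}
Let $\Q\in\mathcal Q_v$ and $\Y\in\K\cap L^1(\Q)$. Then $(\Y,\Q,\ba)$ is a SORTE if and only if $a^n=E_{Q^n}[Y^n]$ for all $n$ and, for some $\lambda>0$,
\begin{equation}\label{eqfoc}
\E[\q\cdot\Y]=0,\qquad\Z:=\lambda\q\in\partial U(\X+\Y)\quad\text{a.s.}
\end{equation}
In that case $\Q\sim P$ and $\E[V(\Z)]<\infty$. The same equivalence holds if $L^1(\Q)$ is replaced in the definition of $J^\Q$ by a subspace containing $\Y$ and all bounded vectors.
\end{lemma}

\begin{proof}
Under \eqref{eqfoc}, $\E[F(\W)]\le\E[F(\Y)]+\lambda\E[\q\cdot\W]$ for all $\W\in L^1(\Q)$. This gives 1) and 2).

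Conversely, 1) and 2) imply that $\Y$ maximizes $\E[F(\W)]$ subject to $\E[\q\cdot\W]\le0$. In particular $F(\Y)$ is integrable. Adding cash strictly increases utility, so $\E[\q\cdot\Y]=0$, and then $a^n=E_{Q^n}[Y^n]$. The function
\[
h(s):=\sup\{\E[F(\W)]\mid\W\text{ bounded},\ \E[\q\cdot\W]\le s\},\qquad s\in\R,
\]
is concave, nondecreasing and nowhere $-\infty$. Since $h(0)\le\E[F(\Y)]$, it is finite. Let $\lambda\ge0$ be a supergradient at $0$ and put $\Z=\lambda\q$. For bounded $\W$,
\[
\E[F(\W)-\Z\cdot\W]\le h(0)\le\E[F(\Y)-\Z\cdot\Y].
\]
Lemma \ref{interchange} gives $\E[F^*(\Z)]\le\E[F(\Y)-\Z\cdot\Y]$. The opposite inequality holds pointwise, so there is equality a.s. This says that $\Z\in\partial U(\X+\Y)$. Hence $\Z$ is strictly positive, and $V(\Z)=F(\Y)-\Z\cdot(\X+\Y)$ is integrable.

The converse used only bounded competitors and constant shifts of $\Y$, which proves the last claim.
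\end{proof}

\begin{proposition}\label{key}
Let $\mathcal T$ be $\K$ or $\K\cap M^\Phi$, and let $\pi:=\sup_{\W\in\mathcal T}\E[F(\W)]$. There are $\Y\in\K$, $\Q\in\mathcal Q_v$ and $\lambda>0$ with the following properties, where $\Z=\lambda\q$.
\begin{enumerate}
\item[(i)] $\E[F(\Y)]\ge\pi$, and $\Y$ is the a.s.\ limit of a sequence $\Y_k\in\mathcal T$ with $\sup_{k,n}\E[\phi_n(\varepsilon(Y_k^n)^-)]<\infty$.
\item[(ii)] $F^*(\Z)$ is integrable. If $\W\in\mathcal T$ and $\E[F(\W)]>-\infty$, then $\W\in L^1(\Q)$ and
\begin{equation}\label{dual}
\E[F^*(\Z)]+\E[\Z\cdot\W]\le\pi .
\end{equation}
\item[(iii)] If $\Y\in L^1(\Q)$ and $\E[\q\cdot\Y]\le0$, then $(\Y,\Q,\ba)$ with $a^n=E_{Q^n}[Y^n]$ is a SORTE.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{STEP 1 (the allocation).}
By \eqref{bounds}, $\pi$ is finite. A maximizing sequence with finite utilities is bounded in $L^1$, by \eqref{basic}, \eqref{bounds} and the identity $\sum_n|x^n|=2\sum_n(x^n)^-$ on $H$. Koml\'os' theorem \cite{Komlos} states that an $L^1$-bounded sequence has a subsequence all of whose subsequences converge a.s., in the Ces\`aro sense, to one integrable limit. Apply it to each component in turn. We obtain Ces\`aro means $\Y_k\in\mathcal T$ that converge a.s.\ to some $\Y$, and $\Y\in\K$ because $\B$ is closed.

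By concavity, $(\Y_k)$ is again maximizing, so \eqref{bounds} gives the bound in (i). As $F(\Y_k)\le\Gamma$, Fatou's lemma gives $\E[F(\Y)]\ge\pi$.

\textbf{STEP 2 (the prices).}
For bounded $\G$ let $\Pi(\G):=\sup_{\W\in\mathcal T}\E[F(\W+\G)]$. This functional is finite, concave and nondecreasing. By the Hahn--Banach theorem there is a linear functional $\ell$ on $(L^\infty)^N$ with $\Pi(\G)\le\pi+\ell(\G)$. Monotonicity makes $\ell$ positive, hence norm continuous.

Let $\W\in\mathcal T$ have finite utility and let $0\le t<1$. For bounded $\G$,
\begin{equation}\label{interior}
F(t\W+\G)\ge tF(\W)+(1-t)F\big(\G/(1-t)\big),
\end{equation}
so $F(t\W+\G)$ is integrable. If $D_k\downarrow\emptyset$, dominated convergence gives
\[
\limsup_k\ell(\e_n1_{D_k})\le\pi-\lim_k\E[F(t\W-\e_n1_{D_k})]=\pi-\E[F(t\W)].
\]
By \eqref{interior} with $\G=\mathbf 0$, the right side can be made arbitrarily small. Thus $D\mapsto\ell(\e_n1_D)$ is countably additive, and $\ell(\G)=\E[\Z\cdot\G]$ for some $\Z\in(L^1_+)^N$.

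\textbf{STEP 3 (proof of (ii)).}
For $\W$, $t$ and $\G$ as above, $\E[F(t\W+\G)-\Z\cdot\G]\le\pi$. Taking the supremum over $\G$ with Lemma \ref{interchange}, we get
\[
\E[F^*(\Z)+t\Z\cdot\W]\le\pi .
\]
The integrand dominates $F(t\W)$, so it is integrable. The choices $t=0$ and $t=1/2$ show that $F^*(\Z)$ and $\Z\cdot\W$ are integrable. Letting $t\uparrow1$ gives \eqref{dual}.

The lower bound in \eqref{bounds} implies $F^*(\Z)\ge-\Gamma+V(\Z)/p$. Hence $\E[V(\Z)]<\infty$ and $\Z\in L^{\Phi^*}$. By \eqref{domain}, $\Z\cdot\W^-$ is integrable, and therefore so is $\Z\cdot\W^+$.

If $\W\in\mathcal T$ and $\W^-\in M^\Phi$, then \eqref{dual} applies to all positive multiples of $\W$. Therefore
\begin{equation}\label{polar}
\E[\Z\cdot\W]\le0\qquad\text{for all }\W\in\mathcal T\text{ with }\W^-\in M^\Phi .
\end{equation}
Since $H\subseteq\mathcal T$, the $Z^n$ have a common mean $\lambda$. If $\lambda=0$, then $\sup U=\E[F^*(\mathbf 0)]\le\pi\le\E[F(\Y)]$. This is impossible, because $U$ does not attain its supremum. So $\q:=\Z/\lambda$ defines an element of $\mathcal Q_v$.

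\textbf{STEP 4 (proof of (iii)).}
By (i), and by \eqref{dual} with $\W=\mathbf 0$,
\[
\pi\le\E[F(\Y)]\le\E[F^*(\Z)]+\E[\Z\cdot\Y]\le\pi+\E[\Z\cdot\Y]\le\pi .
\]
Equality throughout gives \eqref{eqfoc}.
\end{proof}

\begin{lemma}\label{fair}
Let $\Q\in\mathcal Q$ and $\W\in\K$. Then $\W\in L^1(\Q)$ and $\E[\q\cdot\W]\le0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\W$ is the a.s.\ limit of $\W_k\in\K\cap M^\Phi$, and $(\q\cdot\W_k^-)_k$ is uniformly integrable;
\item[(ii)] $\E[F(\W)]>-\infty$, and (T) or (E) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), Fatou's lemma gives
\[
\E[\q\cdot\W^+]\le\liminf_k\E[\q\cdot\W_k^+]\le\lim_k\E[\q\cdot\W_k^-]=\E[\q\cdot\W^-]<\infty .
\]
In case (ii), $\W^-\in L^\Phi$ by \eqref{domain}, so $\q\cdot\W^-$ is integrable. Under (T) we are then in case (i). Under (E), the bound $|W^n|\le\sum_m(W^m)^-$ shows that $\W\in M^\Phi$.
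\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{TH1}]
Under (D) or (T), apply Proposition \ref{key} with $\mathcal T=\K$. By (i), $\Y$ is efficient. Under (D) we have $\Y^-\in M^\Phi$ by \eqref{domain}, so (ii) and \eqref{polar} verify the hypothesis of (iii). Under (T) it is verified by Lemma \ref{fair}(ii). This proves item 1. Since (E) implies (D), the same lemma shows that this SORTE is regular under (E) or (T).

Under (D$^*$), take $\mathcal T=\K\cap M^\Phi$. For any $\tilde\Q\in\mathcal Q$ and $r>0$, Young's inequality gives
\[
\tilde q^n(Y_k^n)^-\le r\,\phi_n\big(\varepsilon(Y_k^n)^-\big)+r\,\phi_n^*\big(\tilde q^n/(\varepsilon r)\big).
\]
The first term has expectation $O(r)$, uniformly in $k$. The second is integrable by (D$^*$) and does not depend on $k$. So $(\tilde\q\cdot\Y_k^-)_k$ is uniformly integrable. Lemma \ref{fair}(i) now shows that $\Y\in\mathcal L$ and that Proposition \ref{key}(iii) applies.

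The equivalence of the measures is part of Lemma \ref{foc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH2}]
Let $(\Y,\Q,\ba)$ be a SORTE and assume (E) or (T). By Lemma \ref{fair}(ii), every $\W\in\K$ with finite utility lies in $\mathcal L$ and satisfies $\E[\q\cdot\W]\le0$. Hence $\Y\in\mathcal L$ and $\E[F(\W)]\le\E[F(\Y)]$.

If $U$ is strictly concave, there is at most one efficient allocation. If $U$ is also differentiable, Lemma \ref{foc} determines $\Q$ and $\ba$ from $\Y$.
\end{proof}

\section{Proof of Theorem \ref{TH3}}\label{secsharp}

The ``if'' parts follow from Theorems \ref{TH1} and \ref{TH2}. In this section $P$ and $U$ are as in Theorem \ref{TH3}, and $A=0$.

\subsection{Transfers between two agents}

A \emph{direction with payer $n$} is a vector $\bd=\e_{n'}-\e_n$ with $n'\ne n$. Put
\[
g_\bd(t):=-U(t\bd),\qquad\gamma_\bd(t):=tg_\bd'(t).
\]
The function $g_\bd$ is convex and vanishes at $0$. By \eqref{coercive} and monotonicity,
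\begin{equation}\label{sandwich}
\delta\phi_n(\delta t)-b\le g_\bd(t)\le\phi_n(t),\qquad t\ge0 .
\end{equation}
Let $\mu:=\max_{|\x|=1}|U(\x)|$. Fix $t_0\ge1$ such that $g_\bd\ge1+\mu$ on $[t_0,\infty)$ for all directions. We have $V(\nabla U(t\bd))=\gamma_\bd(t)-g_\bd(t)$ and $V(\z)\ge|\z|-\mu$. Hence, for $t\ge t_0$,
\begin{equation}\label{energy}
g_\bd(t)\le\gamma_\bd(t)\le g_\bd(2t),\qquad 1+|\nabla U(t\bd)|\le\gamma_\bd(t),\qquad V(\nabla U(t\bd))\le\gamma_\bd(t).
\end{equation}

Write $\phi_n\in\Delta_2$ if $\phi_n(2t)/\phi_n(t)$ is bounded for large $t$. In that case $L^{\phi_n}=M^{\phi_n}$. Moreover, for each fixed $r>0$, both $g_\bd(rt)$ and $\gamma_\bd(rt)$ then lie between two positive multiples of $\phi_n(t)$ for large $t$, by \eqref{sandwich} and \eqref{energy}.

\begin{lemma}\label{growth}
Let $\bd$ have payer $n$, and let $r>1$ and $M\ge1$.
\begin{enumerate}
\item[(i)] If $\phi_n\notin\Delta_2$, there is $t\ge t_0$ with $g_\bd(rt)\ge M\gamma_\bd(t)$.
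\item[(ii)] If $L^{\phi_n^*}\ne M^{\phi_n^*}$, there is $t\ge t_0$ with $g_\bd(Mt)\le rMg_\bd(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose there is no such $t$. Convexity gives $(\sqrt r-1)\gamma_\bd(t)\le g_\bd(\sqrt r\,t)$ for $t\ge t_0$. So $g_\bd(\sqrt r\,s)/g_\bd(s)$ is bounded for large $s$. By iteration, so is $g_\bd(2s/\delta)/g_\bd(s)$. Then \eqref{sandwich} gives $\phi_n\in\Delta_2$.

(ii) Suppose there is no such $t$. Then $g_\bd(M^kt)\ge r^kM^kg_\bd(t)$ for all $k$ and $t\ge t_0$. Choose $k$ with $r^k\ge4/\delta^2$ and put $L=M^k/\delta$. For large $t$, \eqref{sandwich} gives
\[
\phi_n(Lt)\ge r^kM^k(\delta\phi_n(t)-b)\ge2L\phi_n(t).
\]
Thus, for some $C$, $\phi_n(Lt)\ge2L\phi_n(t)-C$ for all $t\ge0$. Conjugation gives $\phi_n^*(2s)\le2L\phi_n^*(s)+C$, so $L^{\phi_n^*}=M^{\phi_n^*}$.
\end{proof}

By \eqref{basic} and \eqref{coercive} we can fix $\eta\in(0,1/2)$ such that $U(\x)\le b-3\eta|\x|$ on $H$. The next lemma lets us prescribe wealth on a small event and still equalize the expected marginal utilities.

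\begin{lemma}\label{balance}
Let $\G$ be a random vector defined on an event $D$, with $\E[(1+|\nabla U(\G)|)1_D]\le\eta$. Then $\G$ can be extended to $\Omega\setminus D$ by a constant in $H$ so that $\E[\nabla U(\G)]\perp H$.
\end{lemma}

\begin{proof}
The vector $\z:=-\E[\nabla U(\G)1_D]/P(\Omega\setminus D)$ has norm at most $2\eta$. So $U(\x)-\z\cdot\x$ attains its maximum over $H$ at some $\x_*$, and $\nabla U(\x_*)-\z\perp H$. Extend $\G$ by $\x_*$.
\end{proof}

\subsection{A chain of contracts}\label{secchain}

We build a market with infinitely many bounded contracts, each overlapping only with its neighbours. The price of a portfolio will reduce to a boundary term at infinity, which is a product of two factors. If some $\phi_n\notin\Delta_2$, we can impose an upper bound on the first factor. If (D$^*$) fails, we can impose one on the second. A reference allocation attains both bounds, and the monotonicity of $\nabla U$ then leaves no room for an equilibrium.

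The construction depends on the following choices:
\begin{itemize}
\item a direction $\bd$ and, for $k\ge1$, numbers $x_k\ge t_0$, $p_k>0$ and $w_k$ with
\begin{equation}\label{small}
0<|w_k|\le x_k,\qquad p_k\gamma_\bd(x_k)\le\alpha2^{-k},\qquad\text{where }\alpha:=\eta/6;
\end{equation}
\item for $k\ge0$, directions $\bd_k$ and numbers $y_k\ge t_0$.
\end{itemize}
Set $x_0=t_0$, $w_0=-t_0$ and $p_0=2\alpha/\gamma_\bd(t_0)$. For $k\ge0$ put
\[
\bar\theta_k:=1+2^{-k},\qquad\bar\sigma_k:=-\sum_{l=0}^kp_lw_lg_\bd'(x_l).
\]
By \eqref{small}, $\bar\sigma_k\in[\alpha,3\alpha]$, and $\bar\sigma_k$ converges to some $\bar\sigma>0$. Choose disjoint events $R_k,S_k$, $k\ge0$, with
\[
P(R_k)=p_k,\qquad P(S_k)=\frac{2^{-k-1}\bar\sigma_k}{\gamma_{\bd_k}(y_k)} .
\]
This is possible because $P$ is atomless, all the values of $\gamma$ involved are at least $1$, and
\begin{equation}\label{total}
\sum_kP(R_k)\gamma_\bd(x_k)+\sum_kP(S_k)\gamma_{\bd_k}(y_k)\le6\alpha=\eta .
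\end{equation}
Let $\Omega_0$ be the complement of their union. For an arbitrary real sequence $\theta=(\theta_k)_{k\ge0}$ define
\[
\Y(\theta):=\sum_{k\ge0}\Big(\theta_kw_k\,\bd\,1_{R_k}+(\theta_k-\theta_{k+1})2^{k+1}y_k\,\bd_k1_{S_k}\Big),
\]
and let $\B$ be the vector space of all $\bc+\Y(\theta)$ with $\bc\in\R^N$. The value on $\Omega_0$ determines $\bc$, and the value on $R_k$ then determines $\theta_k$. Convergence in probability therefore implies convergence of all these parameters, so $\B$ is closed. The set $\K$ corresponds to $\bc\in H$.

Let $\G=x_k\bd$ on $R_k$ and $\G=y_k\bd_k$ on $S_k$. By \eqref{energy} and \eqref{total}, Lemma \ref{balance} extends $\G$ to $\Omega_0$. Put
\[
\bar\Y:=\Y(\bar\theta),\qquad\X:=\G-\bar\Y,\qquad\bar\Z:=\nabla U(\G).
\]
Then $\X$ takes values in $H$. It is constant on $\Omega_0$, vanishes on each $S_k$, and equals $(x_k-\bar\theta_kw_k)\bd$ on $R_k$. In both applications below, $\X\in M^\Phi$. By \eqref{energy} and \eqref{total}, the variables $U(\G)$, $|\bar\Z|$, $V(\bar\Z)$ and $\bar\Z\cdot\bar\Y$ are integrable.

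For an integrable vector $\Z$ set $\sigma_{-1}(\Z):=0$ and
\[
\sigma_k(\Z):=-2^{k+1}y_k\,\E[\Z\cdot\bd_k1_{S_k}],\qquad k\ge0.
\]
Call $\Z$ \emph{balanced} if $\E[\Z]\perp H$ and
\begin{equation}\label{kirchhoff}
w_k\,\E[\Z\cdot\bd\,1_{R_k}]=\sigma_k(\Z)-\sigma_{k-1}(\Z),\qquad k\ge0 .
\end{equation}
Equation \eqref{kirchhoff} says that $\E[\Z\cdot\Y(\theta)]=0$ when $\theta$ is the $k$-th unit sequence. This $\Y(\theta)$ is bounded and $\K$ is a vector space, so the density of every $\Q\in\mathcal Q$ is balanced. By construction $\sigma_k(\bar\Z)=\bar\sigma_k$, and $\bar\Z$ is balanced.

Let $D_k:=\Omega_0\cup\bigcup_{l\le k}(R_l\cup S_l)$. Summation by parts gives
\[
\sum_{l=0}^k\big(\theta_l(\sigma_l-\sigma_{l-1})-(\theta_l-\theta_{l+1})\sigma_l\big)=\theta_{k+1}\sigma_k
\]
whenever $\sigma_{-1}=0$. Hence, for balanced $\Z$, $\bc\in H$ and any $\theta$,
\begin{equation}\label{green}
\E\big[\Z\cdot(\bc+\Y(\theta))1_{D_k}\big]=\theta_{k+1}\sigma_k(\Z)+o(1),\qquad k\to\infty .
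\end{equation}
In particular $\E[\bar\Z\cdot\bar\Y]=\bar\sigma>0$.

\begin{lemma}\label{chain}
Let $\X\in M^\Phi$, and suppose that for all $k$ in an infinite set $I$
\begin{equation}\label{cap}
g_{\bd_k}(4^ky_k)\le\bar\theta_k4^kg_{\bd_k}(y_k).
\end{equation}
Then the allocation $\Y=\bc+\Y(\theta)$ of any SORTE satisfies $\limsup_k\theta_k>1$.
\end{lemma}

\begin{proof}
Let $\Z=\nabla U(\X+\Y)$ and $\sigma_k=\sigma_k(\Z)$. By Lemma \ref{foc}, $\Z$ is balanced, $\E[V(\Z)]<\infty$ and $\E[\Z\cdot\Y]=0$. So \eqref{green} gives
\begin{equation}\label{zero}
\theta_{k+1}\sigma_k\to0 .
\end{equation}
On $S_k$, test the supremum defining $V$ at the point $4^ky_k\bd_k$. For $k\in I$, this and $V\ge0$ give
\[
\E[V(\Z)]\ge2^{k-1}\sigma_k-P(S_k)g_{\bd_k}(4^ky_k)\ge2^{k-1}(\sigma_k-\bar\theta_k\bar\sigma_k),
\]
where we used \eqref{cap} and $g_{\bd_k}\le\gamma_{\bd_k}$. Therefore $\limsup_{k\in I}\sigma_k\le\bar\sigma$.

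We have $\Y\ne\bar\Y$, since otherwise $\E[\Z\cdot\Y]=\bar\sigma$. By strict concavity, $(\Z-\bar\Z)\cdot(\Y-\bar\Y)$ is nonpositive, and it is negative where $\Y\ne\bar\Y$. Apply \eqref{green} to these differences. By monotone convergence,
\begin{equation}\label{negative}
\lim_k\,(\theta_{k+1}-\bar\theta_{k+1})(\sigma_k-\bar\sigma_k)\in[-\infty,0).
\end{equation}
Suppose that $\limsup_k\theta_k\le1$. Along $I$, both factors in \eqref{negative} then have nonpositive upper limit. Their product is eventually negative, so one fixed factor is positive along a subsequence of $I$. Along that subsequence it tends to $0$.

If it is the first factor, then $\theta_{k+1}\to1$, and $\sigma_k\to0$ by \eqref{zero}. If it is the second, then $\sigma_k\to\bar\sigma$, and $\theta_{k+1}\to0$ by \eqref{zero}. Either way the product tends to $0$ along the subsequence, contradicting \eqref{negative}.
\end{proof}

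If (D$^*$) fails, Lemma \ref{growth}(ii) allows us to choose $(\bd_k,y_k)$ satisfying \eqref{cap} for any given $k$.

\subsection{Necessity in items 2 and 3}\label{secI}

Suppose that $\phi_i\notin\Delta_2$ for some $i$. This is the case when (D) fails. Let $\bd$ have payer $i$. For $k\ge1$, use Lemma \ref{growth}(i) to choose $x_k$, and then $w_k$ and $p_k$, such that
\[
g_\bd(\bar\theta_kx_k)\ge4^k\gamma_\bd(x_k),\qquad w_k=x_k/\bar\theta_k,\qquad p_k=\alpha2^{-k}/\gamma_\bd(x_k).
\]
For any choice of $(\bd_k,y_k)$, the vector $\X$ vanishes outside $\Omega_0\cup R_0$ and so takes at most three values. We claim that, for $\bc\in H$,
\begin{equation}\label{corner}
\E[U(\X+\bc+\Y(\theta))]>-\infty\quad\Longrightarrow\quad\limsup_k\theta_k\le1 .
\end{equation}
Indeed, if $\limsup_k\theta_k>1$, there is $r\in(0,1)$ with $r\theta_k\ge\bar\theta_k^2$ for infinitely many $k$. Put $C=(1-r)U(-r\bc/(1-r))$. For these $k$, concavity gives
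\[
-rU(\bc+\theta_kw_k\bd)\ge g_\bd(r\theta_kw_k)+C\ge4^k\gamma_\bd(x_k)+C .
\]
After multiplication by $p_k$, the right side is at least $\alpha2^k-|C|$. So the utility is not integrable, which proves \eqref{corner}.

\emph{Item 2.} If (D$^*$) also fails, arrange \eqref{cap} for all $k$. By \eqref{corner} and Lemma \ref{chain} there is no SORTE.

\emph{Item 3.} Take any $(\bd_k,y_k)$, keep $\X$, and replace $\B$ by the finite dimensional space $\R^N+\R\bar\Y$. If $\bc\in H$ and $\bc+t\bar\Y$ has finite utility, then $t\le1$ by \eqref{corner}. Concavity then gives
\[
\E[U(\X+\bc+t\bar\Y)]\le\E[U(\X+\bar\Y)]+(t-1)\bar\sigma\le\E[U(\X+\bar\Y)] .
\]
So $\bar\Y$ is the unique efficient allocation. Since $\E[\bar\Z\cdot\bar\Y]>0$, Lemma \ref{foc} shows that it is not part of a SORTE.

\subsection{Necessity in item 1}

Suppose that (D$^*$) and (E) fail. By Section \ref{secI} we may assume that $\phi_n\in\Delta_2$ for all $n$. As (E) fails, there are $m\ne m'$ with $\limsup_{t\to\infty}\phi_{m'}(t)/\phi_m(t)=\infty$. Let $\bd=\e_{m'}-\e_m$. For every $r>0$, the ratios $\phi_{m'}(t)/\gamma_\bd(t)$ and $\gamma_{-\bd}(t)/\gamma_\bd(rt)$ are then unbounded as $t\to\infty$. This permits the following choices, in the order listed.
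\begin{itemize}
\item For odd $k$, let $x_k=t_0+k$ and $w_k=-1$. Take $p_k>0$ so small that \eqref{small} holds and $p_k\sum_n\phi_n(x_k+2)\le2^{-k}$. Choose $(\bd_k,y_k)$ satisfying \eqref{cap}.
\item For even $k\ge2$, let $w_k=x_k/\bar\theta_k$ and $p_k=\alpha2^{-k}p_{k-1}/\gamma_\bd(x_k)$, where $x_k\ge t_0$ is chosen so that $p_k\phi_{m'}(x_k)\ge1$.
\item For even $k\ge0$, let $\bd_k=-\bd$ and choose $y_k\ge t_0$ with
\[
\gamma_\bd(2^{k+1}y_k)\le2^{-k}p_{k+1}\gamma_{-\bd}(y_k).
\]
\end{itemize}
On $R_k$ with $k$ odd we have $\X=(x_k+\bar\theta_k)\bd$, and elsewhere $\X$ is bounded. So $\X\in L^\Phi=M^\Phi$.

\textbf{STEP 1: a multiple of $\bar\Z$ is the density of an element of $\mathcal Q_v$.}
We know that $\E[V(\bar\Z)]<\infty$, hence $\bar\Z\in L^{\Phi^*}$, and that $\E[\bar\Z]\perp H$. Let $\W=\bc+\Y(\theta)\in\K\cap M^\Phi$. Then $\bar\Z\cdot\W$ is integrable, and \eqref{green} gives $\theta_k\to\E[\bar\Z\cdot\W]/\bar\sigma$. If this limit were nonzero, there would be $r>0$ such that component $m'$ of $\Y(\theta)$ has modulus at least $rx_k$ on $R_k$ for all large even $k$. Since $p_k\phi_{m'}(x_k)\ge1$ for these $k$, this contradicts $\Y(\theta)\in M^\Phi$. Thus $\E[\bar\Z\cdot\W]=0$.

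\textbf{STEP 2: estimates for a regular SORTE.}
Suppose that $\Y=\bc+\Y(\theta)$ is the allocation of a regular SORTE. Put $\Z=\nabla U(\X+\Y)$ and $\sigma_k=\sigma_k(\Z)$. By Step 1, $\bar\Z\cdot\Y$ is integrable. So $(\theta_k)$ has a finite limit, by \eqref{green}.

The function $f(t):=-U(\bc+t\bd)$ is convex, is at least $-b$, and tends to $\infty$ as $t\to\infty$. Hence there is $\beta>0$ with $f'(t)\ge\beta$ for large $t$. Let $M=1+2\sup_k|\theta_k|$. For $x\ge t_0$ and $t\le Mx$,
\begin{equation}\label{fprime}
xf'(t)\le f((M+1)x)+b\le\tfrac12g_\bd(2(M+1)x)-\tfrac12U(2\bc)+b\le C\gamma_\bd(x),
\end{equation}
with $C$ independent of $x$ and $t$, because $\phi_m\in\Delta_2$. From \eqref{kirchhoff} and \eqref{fprime} we obtain
\begin{align*}
\sigma_k-\sigma_{k-1}&=p_kf'(x_k+\bar\theta_k-\theta_k)\ge\beta p_k&&\text{for large odd }k,\\
\sigma_k-\sigma_{k-1}&=-p_kw_kf'(\theta_kw_k)\ge-C2^{-k}p_{k-1}&&\text{for even }k\ge2 .
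\end{align*}
For even $k$ write $z_k=2^{k+1}y_k$. The definition of $\sigma_k$, together with \eqref{fprime} and $P(S_k)\gamma_{-\bd}(y_k)\le1$, gives
\[
\sigma_k=-P(S_k)z_kf'\big((\theta_{k+1}-\theta_k)z_k\big)\ge-CP(S_k)\gamma_\bd(z_k)\ge-C2^{-k}p_{k+1}.
\]

\textbf{STEP 3: the contradiction.}
For large even $k$ we have $C2^{-k}\le\beta/3$. The three estimates then yield
\[
\sigma_{k+2}-\sigma_k\ge\tfrac23\beta p_{k+1},\qquad\sigma_{k+2}\ge\tfrac13\beta p_{k+1}.
\]
So the $\sigma_k$ with even index are eventually positive and increasing. By \eqref{zero}, the limit of $(\theta_k)$ is $0$. This contradicts Lemma \ref{chain}, with $I$ the set of odd integers. There is no regular SORTE.

\subsection{Necessity in item 4}

Suppose that (E) fails. Choose $m,n$ and $0\le\xi\in L^{\phi_m}\setminus M^{\phi_n}$, scaled so that $\E[\phi_m(2\xi)]<\infty$. Choose $m'\ne m$ with $n\in\{m,m'\}$, and put $\bd=\e_{m'}-\e_m$. The variable $\xi$ is unbounded. By \eqref{sandwich} and \eqref{energy}, for a large $r\ge t_0$ the event $S=\{\xi>r\}$ satisfies
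\[
0<\tau:=\E[\gamma_\bd(\xi)1_S]\le\eta/2 .
\]
Take an event $R$ disjoint from $S$ with $P(R)=\tau/\gamma_\bd(t_0)$. Let $\G=\xi\bd$ on $S$ and $\G=t_0\bd$ on $R$, and extend $\G$ by Lemma \ref{balance}. Define
\begin{gather*}
\W:=(\xi1_S-t_01_R)\bd,\qquad\X:=\G-\W,\qquad\Z:=\nabla U(\G),\\
\B':=\R^N+\{\zeta1_S\bd\mid\zeta\in L^0_+\},\qquad\B:=\B'+\R_+\W .
\end{gather*}
The vector $\X$ takes at most three values, all in $H$. Both cones are closed in probability: the constant is read off outside $R\cup S$, then the coefficient of $\W$ on $R$, and then $\zeta$ on $S$. Since $\xi1_S\notin M^{\phi_n}$, we have $\B\cap M^\Phi=\B'\cap M^\Phi$. So the two cones have the same $\mathcal Q$, $\mathcal Q_v$ and $\mathcal L$.

Replacing $\zeta$ by $\zeta\wedge k$ shows that $\B'$ satisfies (T). Theorem \ref{TH1} gives a regular SORTE for $\B'$, with allocation $\Y'$. It is also a regular SORTE for $\B$.

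Next, $\E[\Z]\perp H$, $\E[V(\Z)]<\infty$, and $\Z\cdot\bd=-g_\bd'(\xi)<0$ on $S$. Hence a multiple of $\Z$ is the density of an element of $\mathcal Q_v$. Taking indicators for $\zeta$ shows that every $\Q\in\mathcal Q$ has $q^{m'}\le q^m$ on $S$. As $q^m\xi$ is integrable, it follows that $\W\in\mathcal L$. Finally, $\E[\Z\cdot\W]=-\tau+\tau=0$. By Lemma \ref{foc}, $\W$ is the allocation of a regular SORTE for $\B$.

We have $\W\ne\Y'$, because $\W\notin\B'$. Lemma \ref{fair}(ii), applied to $\B'$, gives $\E[\Z\cdot\Y']\le0$. By strict concavity,
\[
\E[U(\X+\Y')]<\E[U(\X+\W)]+\E[\Z\cdot(\Y'-\W)]\le\E[U(\X+\W)] .
\]
This completes the proof of Theorem \ref{TH3}.\qed

\appendix
\section{Appendix}

\subsection{Additive utilities}

\begin{lemma}\label{additive}
Let $U$ be additive. Then \eqref{overlap} implies \eqref{coercive}. Suppose also that the $u_n$ are strictly concave and differentiable. Then \eqref{overlap} holds exactly when the ranges of the $u_n'$ have a common point, and if it fails there is no SORTE for any admissible data.
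\end{lemma}

\begin{proof}
By concavity there is $L>0$ with
\begin{equation}\label{add1}
U(\x)\le L|\x|-\sum_n\phi_n((x^n)^-).
\end{equation}
We claim that under \eqref{overlap} there is $k\ge1$ such that, for all $\x$,
\begin{equation}\label{add2}
U(\x)\le k\Big(1+\Big|\sum_nx^n\Big|\Big)-|\x|/k .
\end{equation}
Otherwise, let $\x_k$ violate \eqref{add2}. By \eqref{add1}, $|\x_k|\to\infty$, and a subsequence of $\x_k/|\x_k|$ converges to a unit vector $\y\in H$. For $0<t\le|\x_k|$, concavity gives $U(t\x_k/|\x_k|)\ge-t/k$. Thus $U(t\y)\ge0$ for all $t>0$. But \eqref{overlap} implies $\lim_{t\to\infty}U(t\y)/t<0$, which proves the claim. A convex combination of \eqref{add1} and \eqref{add2}, with a small weight $\delta$ on the first, gives \eqref{coercive}.

In the strictly concave differentiable case, the range of $u_n'$ is the nonempty open interval between its two asymptotic slopes. This gives the stated equivalence. If \eqref{overlap} fails for $(m,n)$, then $u_m'(s)>u_n'(t)$ for all $s,t$. Adding $\e_m-\e_n$ to both $\Y$ and $\ba$ then strictly increases utility, so 1) and 2) cannot both hold.
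\end{proof}

\begin{lemma}\label{pareto}
Let Assumption \ref{A} hold, with $U$ additive and differentiable. A SORTE is Pareto optimal if and only if it is efficient.
\end{lemma}

\begin{proof}
Take $A=0$. Let $\Y$ be the allocation of a SORTE, with $\Z$ and $\lambda$ as in \eqref{eqfoc}, and let $\W\in\K$ have larger systemic utility. Replace $\W$ by $t\W$, with $t<1$ close to $1$. By \eqref{interior} its utility is still larger, and $F(\W+\bc)$ is integrable for every constant $\bc$. By \eqref{domain} and the zero-sum condition, $\Y$ and $\W$ are integrable. So all the individual utilities below are finite.

The numbers $h^n:=\E[u_n(X^n+W^n)-u_n(X^n+Y^n)]$ have a positive sum. Choose $\bc\in H$ with $h^n+\lambda c^n>0$ for all $n$. For $0\le s\le1$ put $\Y_s:=(1-s)\Y+s(\W+\bc)\in\K$. By monotone convergence, the right derivative of $\E[u_n(X^n+Y_s^n)]$ at $s=0$ is
\[
\E[Z^n(W^n+c^n-Y^n)]\ge h^n+\lambda c^n>0 .
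\]
For small $s>0$, every agent strictly prefers $\Y_s$. The other implication is immediate.
\end{proof}

If $\Y,\W\in\mathcal L$, then $\Y_s\in\mathcal L$. So, for additive $U$, the inferior equilibrium in item 4 of Theorem \ref{TH3} fails to be Pareto optimal even in the smaller set $\B_A\cap\mathcal L$ used in \cite{SORTE}.

\subsection{An auxiliary result}

The following is an elementary case of the interchange rule of \cite{Rockafellar}.

\begin{lemma}\label{interchange}
Let $\Psi(\omega,\y)$ be continuous in $\y\in\R^N$ and integrable in $\omega$ for each $\y$. Then $\E[\sup_\y\Psi(\y)]=\sup_\G\E[\Psi(\G)]$, where $\G$ runs over the random vectors with finitely many values.
\end{lemma}

\begin{proof}
Let $(\y_j)$ be dense in $\R^N$. Then $\max_{j\le k}\Psi(\y_j)=\Psi(\G_k)$ for a random vector $\G_k$ with finitely many values. These maxima increase to $\sup_\y\Psi(\y)$, and monotone convergence applies.
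\end{proof}

\end{document}
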